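# A short proof of the reduction of the primal-dual hybrid gradient method to Douglas–Rachford splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** O'Connor and Vandenberghe showed that the primal-dual hybrid gradient (PDHG) method, with step sizes that satisfy $\sigma\tau\|A\|^2\le1$, is Douglas–Rachford splitting (DRS) applied to a lifted problem. We give a proof in which no resolvent is computed. The matrix $A$ is factored as $V^TU$, where $U$ and $V$ are scaled isometries. Multiplication by $U^T$ and $V^T$ then turns the two inclusions that define a DRS step into the two that define a PDHG step. The proof covers relaxation and the case $\sigma\tau\|A\|^2=1$, and uses no property of the operators. Under the corresponding step size conditions, the same substitution gives the accelerated, three-operator, and preconditioned versions of the theorem.

**Keywords** Douglas–Rachford splitting · primal-dual algorithms · monotone operators · Gram matrices

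**Mathematics Subject Classification** 47H05 · 49M27 · 65K05 · 90C25

## 1 Introduction

Let $f$ and $g$ be proper closed convex functions on $\mathbb R^n$ and $\mathbb R^m$, and let $A$ be an $m\times n$ matrix. The primal-dual hybrid gradient (PDHG) method [6, 11, 17] minimizes $f(x)+g(Ax)$ by solving

$$0\in F(x)+A^TG(Ax) \tag{1}$$

with $F=\partial f$ and $G=\partial g$. For general operators $F$ and $G$, and with relaxation [7], it reads

$$\bar x^k\in J_{\tau F}(x^{k-1}-\tau A^Tz^{k-1}) \tag{2a}$$
$$\bar z^k\in J_{\sigma G^{-1}}(z^{k-1}+\sigma A(2\bar x^k-x^{k-1})) \tag{2b}$$
$$(x^k,z^k)=(1-\rho_k)(x^{k-1},z^{k-1})+\rho_k(\bar x^k,\bar z^k). \tag{2c}$$

Here $J_F=(I+F)^{-1}$ is the resolvent, $\sigma$ and $\tau$ are positive step sizes, and $\rho_k$ is the relaxation parameter.

The Douglas–Rachford splitting (DRS) method [10, 13] looks for a zero of a sum $P+Q$ by means of the iteration

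$$u^k\in J_{\tau P}(y^{k-1}),\qquad v^k\in J_{\tau Q}(2u^k-y^{k-1}),\qquad y^k=y^{k-1}+\rho_k(v^k-u^k). \tag{3}$$

It is the case $A=I$, $\sigma=1/\tau$ of PDHG [6, §4.2]. O'Connor and Vandenberghe [15] proved the converse. Suppose $\sigma\tau\|A\|^2\le1$, and append $p$ columns to $A$ so that $B=[\,A\;\;C\,]$ satisfies $BB^T=(\sigma\tau)^{-1}I$. Their theorem says that (2) is the iteration (3), suitably initialized, for the two operators

$$\tilde F(u_1,u_2)=\begin{cases}F(u_1)\times\mathbb R^p& u_2=0\\ \emptyset&\text{otherwise,}\end{cases}\qquad \tilde G(u)=B^TG(Bu). \tag{4}$$

The earlier proofs that we know [14, 15, 18] first obtain formulas for the resolvents of these operators and then substitute them in (3). This note shows that the formulas are unnecessary. To see that two algorithms agree, one does not have to solve the inclusions that define their steps. It is enough to compare them, and here the comparison consists of two matrix-vector products.

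Sections 2 and 3 fix the notation and write both methods as inclusions. The proof is in §4.1, and §4.5 compares it with earlier ones. Sections 5–7 apply the same substitution to the variants treated in [15].

## 2 Background material

An operator $F$ maps each point to a possibly empty set, and $x\in F^{-1}(a)$ means $a\in F(x)$. The definition of the resolvent can be written as

$$\bar x\in J_{\tau F}(s)\quad\Longleftrightarrow\quad (s-\bar x)/\tau\in F(\bar x). \tag{5}$$

This is all that §4.1 requires.

The following standard facts [1] are used only to interpret the result. An operator is monotone if $(a-a')^T(x-x')\ge0$ whenever $a\in F(x)$ and $a'\in F(x')$. It is maximal monotone if, in addition, it has no proper monotone extension. Subdifferentials of proper closed convex functions are maximal monotone, and so are inverses of maximal monotone operators. The resolvents of a maximal monotone operator are single-valued, defined everywhere, and continuous.

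## 3 The two algorithms as inclusions

We consider one iteration and drop the index $k$. By (5), the PDHG steps (2a) and (2b) ask for $\bar x$ and $\bar z$ such that

$$\frac{x-\bar x}{\tau}-A^Tz\in F(\bar x),\qquad \bar z\in G\Big(A(2\bar x-x)+\frac{z-\bar z}{\sigma}\Big). \tag{6}$$

In the DRS iteration we use $w=(2u-y-v)/\tau$ as the unknown in place of $v$. By (5) again, a step from $y$ asks for $u$ and $w$ such that

$$\frac{y-u}{\tau}\in P(u),\qquad w\in Q(2u-y-\tau w), \tag{7}$$

and the next iterate is

$$y^+=(1-\rho)y+\rho(u-\tau w). \tag{8}$$

## 4 PDHG from DRS

Let $U$ and $V$ be matrices with

$$U^TU=I,\qquad V^TU=A,\qquad V^TV=(\sigma\tau)^{-1}I. \tag{9}$$

Both have full column rank. Such matrices exist if and only if $\sigma\tau\|A\|^2\le1$. The condition is necessary because $\|A\|\le\|V\|\|U\|$. When it holds we can take

$$U=\begin{bmatrix}I\\0\end{bmatrix},\qquad V=B^T=\begin{bmatrix}A^T\\C^T\end{bmatrix}, \tag{10}$$

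where $C$ is any matrix with $CC^T=(\sigma\tau)^{-1}I-AA^T$, for instance the square root of this positive semidefinite matrix.

Define two operators by

$$\begin{aligned}a\in\tilde F(u)&\quad\Longleftrightarrow\quad u=Ux\ \text{ and }\ U^Ta\in F(x)\ \text{ for some }x,\\ w\in\tilde G(v)&\quad\Longleftrightarrow\quad w=Vz\ \text{ and }\ z\in G(V^Tv)\ \text{ for some }z.\end{aligned} \tag{11}$$

For the choice (10), these are exactly the operators (4). The problem $0\in\tilde F(u)+\tilde G(u)$ is a reformulation of (1), since $V^TU=A$ gives

$$-w\in\tilde F(u),\ \ w\in\tilde G(u)\quad\Longleftrightarrow\quad u=Ux,\ \ w=Vz,\ \ -A^Tz\in F(x),\ \ z\in G(Ax) \tag{12}$$

for some $x$ and $z$.

### 4.1 Relaxed iteration

Take a DRS step with $P=\tilde F$ and $Q=\tilde G$ from the point

$$y=Ux-\tau Vz.$$

By (11), a pair $(u,w)$ solves (7) if and only if $u=U\bar x$ and $w=V\bar z$, where

$$U^T\,\frac{y-u}{\tau}\in F(\bar x),\qquad \bar z\in G\big(V^T(2u-y-\tau w)\big). \tag{13}$$

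The two products follow from (9):

$$\begin{aligned}U^T\,\frac{y-u}{\tau}&=U^T\Big(U\,\frac{x-\bar x}{\tau}-Vz\Big)=\frac{x-\bar x}{\tau}-A^Tz,\\ V^T(2u-y-\tau w)&=V^T\big(U(2\bar x-x)+\tau V(z-\bar z)\big)=A(2\bar x-x)+\frac{z-\bar z}{\sigma}.\end{aligned} \tag{14}$$

So (13) is the PDHG step (6). Moreover, (8) becomes

$$y^+=(1-\rho)(Ux-\tau Vz)+\rho(U\bar x-\tau V\bar z)=Ux^+-\tau Vz^+,$$

where $(x^+,z^+)$ is the PDHG update (2c). The new point has the same form as $y$, so the argument repeats. Since $u$ and $w$ determine $\bar x$ and $\bar z$, we have proved the following.

**Theorem** (O'Connor and Vandenberghe). *Let $F$ and $G$ be operators on $\mathbb R^n$ and $\mathbb R^m$, let $\sigma,\tau>0$ satisfy $\sigma\tau\|A\|^2\le1$, and let $U$ and $V$ satisfy (9). For any parameters $\rho_k$ and any $(x^0,z^0)$, the relations*

$$y^k=Ux^k-\tau Vz^k,\qquad u^k=U\bar x^k,\qquad w^k=V\bar z^k$$

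*define a one-to-one correspondence between the PDHG sequences (2) started at $(x^0,z^0)$ and the DRS sequences (3) for $\tilde F$ and $\tilde G$ started at $y^0=Ux^0-\tau Vz^0$.*

If $F$ and $G$ are maximal monotone, there is exactly one PDHG sequence, and hence exactly one DRS sequence. The choice (10) gives the result of [15, §4.1], with

$$y^k=(x^k-\tau A^Tz^k,\,-\tau C^Tz^k),\qquad u^k=(\bar x^k,0),\qquad w^k=B^T\bar z^k.$$

The variable called $\bar w^k$ there is $\tau w^k$. (The summary in the manuscript of [15] prints $y^k$ with plus signs. The derivation that precedes it gives the signs shown here, as does [14].) The proof also applies without change to a bounded linear map $A$ between real Hilbert spaces.

### 4.2 Properties of the lifted operators

Monotonicity played no role above. It matters when convergence theory is applied, so we check that the lifted operators inherit it.

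Let $F$ be maximal monotone. For any vectors $x,x',a,a'$,

$$(a-a')^T(Ux-Ux')=(U^Ta-U^Ta')^T(x-x'). \tag{15}$$

Hence $\tilde F$ is monotone. For maximality, suppose $(a-a')^T(u-Ux')\ge0$ whenever $U^Ta'\in F(x')$. Since $U^T$ is onto, the pairs $(x',U^Ta')$ run over the whole graph of $F$, which is nonempty. We may add to $a'$ any vector in the nullspace of $U^T$, so $u-Ux'$ is orthogonal to that nullspace. Thus $u=Ux$ for some $x$. Now (15) and the maximality of $F$ give $U^Ta\in F(x)$, that is, $a\in\tilde F(u)$.

This argument used only the full column rank of $U$. By (11), $\tilde G^{-1}$ is built from $G^{-1}$ and $V$ in the same way as $\tilde F$ is built from $F$ and $U$. Therefore $\tilde G$ is maximal monotone if $G$ is. Identity (15) also shows that $\mu$-strong monotonicity passes from $F$ to $\tilde F$, because $U$ is an isometry.

Finally, let $F=\partial f$ and $G=\partial g$, with $f$ and $g$ as in §1. Put $\tilde g(v)=g(V^Tv)$ and $\tilde f(Ux)=f(x)$, with $\tilde f=+\infty$ outside the range of $U$. The subgradient inequalities for $f$ and $g$ give $\tilde F\subseteq\partial\tilde f$ and $\tilde G\subseteq\partial\tilde g$, and maximality turns both inclusions into equalities. In this case the theorem identifies PDHG with DRS for minimizing $\tilde f+\tilde g$.

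### 4.3 Accelerated iteration

Let $\tau_k$ be positive step sizes and put $\theta_k=\tau_{k+1}/\tau_k$. The accelerated DRS method of Davis and Yin [9, Algorithm 2] is

$$u^k\in J_{\tau_kP}(y^{k-1}),\qquad v^k\in J_{\tau_{k+1}Q}\big(u^k+\theta_k(u^k-y^{k-1})\big),\qquad y^k=v^k+\theta_k(y^{k-1}-u^k).$$

(They choose $\theta_k=1/\sqrt{1+2\mu\tau_k}$ when $P$ is $\mu$-strongly monotone.) With $w^k=(u^k-y^k)/\tau_{k+1}$, a step consists of

$$\frac{y^{k-1}-u^k}{\tau_k}\in P(u^k),\qquad w^k\in Q\big(u^k+\theta_k(u^k-y^{k-1})-\tau_{k+1}w^k\big),\qquad y^k=u^k-\tau_{k+1}w^k.$$

Fix $\gamma>0$ with $\gamma\|A\|\le1$, put $\sigma_k=\gamma^2/\tau_{k+1}$, and take $U$ and $V$ as in (9) with $\gamma^2$ in place of $\sigma\tau$. Let $P=\tilde F$, $Q=\tilde G$, and $y^{k-1}=Ux^{k-1}-\tau_kVz^{k-1}$. Then (11) forces $u^k=Ux^k$ and $w^k=Vz^k$, and the products corresponding to (14) are

$$\frac{x^{k-1}-x^k}{\tau_k}-A^Tz^{k-1},\qquad A\big(x^k+\theta_k(x^k-x^{k-1})\big)+\frac{z^{k-1}-z^k}{\sigma_k}.$$

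The step is therefore equivalent to the accelerated PDHG step of [6],

$$x^k\in J_{\tau_kF}(x^{k-1}-\tau_kA^Tz^{k-1}),\qquad z^k\in J_{\sigma_kG^{-1}}\big(z^{k-1}+\sigma_kA(x^k+\theta_k(x^k-x^{k-1}))\big).$$

The new point $y^k=Ux^k-\tau_{k+1}Vz^k$ again has the required form. This is the result of [15, §4.2].

### 4.4 Convergence

As in [15, §4.3], convergence results for DRS now transfer to PDHG. We illustrate with [10, Theorem 7]. If $P$ and $Q$ are maximal monotone, $P+Q$ has a zero, and $\rho_k\in[\epsilon,2-\epsilon]$ for some $\epsilon>0$, then $y^k$ converges to a point $u^\star-\tau w^\star$ with $-w^\star\in P(u^\star)$ and $w^\star\in Q(u^\star)$. Continuity of the resolvents then gives $u^k\to u^\star$ and $w^k\to w^\star$.

Suppose that $F$ and $G$ are maximal monotone, (1) is solvable, $\sigma\tau\|A\|^2\le1$, and $\rho_k$ is as above. By the theorem, §4.2, and (12), $(\bar x^k,\bar z^k)$ converges to a pair with $-A^Tz^\star\in F(x^\star)$ and $z^\star\in G(Ax^\star)$. Since $|1-\rho_k|\le1-\epsilon$, the recursion (2c) takes $(x^k,z^k)$ to the same limit.

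### 4.5 Related work

The theorem, the lifting (4), and the change of variables are due to O'Connor and Vandenberghe [15]. Their proof starts from a formula for the resolvent of $B^TG(B\,\cdot)$, established by an orthogonal decomposition and two set containments, and combines it with the inversion and scaling rules for resolvents. It then introduces two auxiliary sequences, eliminates $y^k$, and shows that the remaining iterates stay in certain subspaces.

The shortest earlier proof that we know is that of Moursi and Zinchenko [14, Proposition 5.3], for convex functions and $\sigma=\tau=\rho_k=1$. They avoid the auxiliary sequences by taking the relation between $y^k$ and $(x^k,z^k)$ as an induction hypothesis, and we follow them in this. Their induction relies on separate results for the proximal operators of $\tilde f$ and $\tilde g^*$, and on the primal-dual form of the DRS operator. The textbook derivation in [18, §3.5] also goes through a proximal formula for a composition. The lifting is extended to a more general algorithm in [8, §5].

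The products in (14) occur in some form in these proofs too. What §4.1 removes is the resolvent calculus around them. In (7), the unknown $u$ lies in the domain of $\tilde F$ and the unknown $w$ lies in the range of $\tilde G$. The definitions therefore already supply their coordinates $\bar x$ and $\bar z$, and nothing has to be solved or decomposed. General step sizes and relaxation need no additional argument.

Other ingredients also have precedents. He and Yuan [12] analyze PDHG through the inclusions (6). By (9), the Gram matrix of $[\,U\;\;{-\tau V}\,]$ is $\tau$ times their preconditioner. Factorizations of that preconditioner are used in [3], and further in [2], to reduce PDHG to a proximal point iteration for a single operator. The operator $\tilde F$ is the parallel composition $(UF^{-1}U^T)^{-1}$. Resolvent formulas for such operators are derived from the defining inclusions in [4] and, without monotonicity, in [5].

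## 5 Primal form

The second inclusion in (6) can be solved with the resolvent of $G$ instead of $G^{-1}$. Put $\hat x=2\bar x-x$ and $s=A\hat x+(z-\bar z)/\sigma$. By (5), the condition $\bar z\in G(s)$ is equivalent to

$$s\in J_{\sigma^{-1}G}(A\hat x+z/\sigma),\qquad \bar z=z+\sigma(A\hat x-s).$$

The same holds in §4.3, with $\sigma_k$ for $\sigma$ and $\hat x=x^k+\theta_k(x^k-x^{k-1})$. This gives the primal form of [15, §5], where it was already observed that the reduction does not need monotonicity.

## 6 Three operators

Add a single-valued term $H(x)$ to (1), keep (9), and put $\tilde H(u)=UH(U^Tu)$. An unrelaxed Davis–Yin step [9, Algorithm 1] for $\tilde F+\tilde G+\tilde H$ is

$$\frac{y-u}{\tau}\in\tilde F(u),\qquad w\in\tilde G(2u-y-\tau\tilde H(u)-\tau w),\qquad y^+=u-\tau\tilde H(u)-\tau w.$$

Take $y=U(x-\tau H(x))-\tau Vz$. Then (11) forces $u=Ux^+$ and $w=Vz^+$, so $\tilde H(u)=UH(x^+)$. Multiplying by $U^T$ and $V^T$ as in (14) gives

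$$x^+\in J_{\tau F}(x-\tau H(x)-\tau A^Tz),\qquad z^+\in J_{\sigma G^{-1}}\big(z+\sigma A(2x^+-x+\tau H(x)-\tau H(x^+))\big),$$

and $y^+=U(x^+-\tau H(x^+))-\tau Vz^+$. This is Yan's PD3O method [19], and we recover the reduction in [15, §6].

## 7 Matrix step sizes

Let $T$ and $\Sigma$ be symmetric positive definite, with $\|\Sigma^{1/2}AT^{1/2}\|\le1$. Then the matrix on the left below is positive semidefinite and can be factored as

$$\begin{bmatrix}T^{-1}&A^T\\A&\Sigma^{-1}\end{bmatrix}=\begin{bmatrix}U&V\end{bmatrix}^T\begin{bmatrix}U&V\end{bmatrix}.$$

Use these $U$ and $V$ in (11), and take a DRS step with $\tau=1$ from $y=Ux-Vz$. The inclusions (13) become

$$T^{-1}(x-\bar x)-A^Tz\in F(\bar x),\qquad \bar z\in G\big(A(2\bar x-x)+\Sigma^{-1}(z-\bar z)\big),$$

and $y^+=Ux^+-Vz^+$ as before. This is the preconditioned PDHG method [16]. For separable $F$ and $G$, with one scalar step size per block, it is the algorithm of [15, §7].

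## 8 Conclusion

The condition $\sigma\tau\|A\|^2\le1$ holds exactly when $A$ has a factorization (9). Given such a factorization, a PDHG step is a DRS step written in the coordinates $y=Ux-\tau Vz$. Verifying this takes only the definition of the resolvent and the two products (14).
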